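**Research article**

Claude

*Autonomous unpublished manuscript*

# Undecidability and noncomputable optimal values in continuous-time linear programming

**Abstract:** We study continuous-time linear programming problems on a bounded interval, with rational piecewise polynomial data and nonnegative matrices satisfying Levinson's conditions. For a nonnegative right-hand side, the optimal value can be approximated with an error bound. We determine what happens without this sign condition. The attainable sets are exactly the bounded sets defined by recursively enumerable families of rational linear inequalities. The optimal values are exactly the real numbers that are infima of computable sequences of rationals. All of them occur with constant matrices and a single sign-changing component of the right-hand side. Hence feasibility is undecidable for one fixed pair of matrices, and some feasible problem has a noncomputable optimal value. With time-dependent matrices, the value can be noncomputable even when all of Wu's discretized problems are feasible. For constant nonnegative data, it is undecidable whether the optimal value equals a given rational number.

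**Keywords:** continuous-time linear programming problems; discretized problems; error bounds; chattering; undecidability

**Mathematics Subject Classification:** 90C05, 03D35, 03D78, 49N05

## 1. Introduction

Continuous-time linear programming began with the bottleneck problem of Bellman [5]. Tyndall [19] proved a duality theorem for constant matrices, and Levinson [14] extended it to time-dependent matrices. Both worked with a nonnegative right-hand side. For the separated subclass, Anderson *et al.* [2] and Pullan [16] gave conditions for optimal solutions with finitely many pieces, and Weiss [20] designed a simplex-type algorithm. For polynomial data, Bampou and Kuhn [4] and Ahmadi and El Khadir [1] obtained convergent lower and upper bounds under Slater-type conditions.

Wu [21] discretized problems with piecewise continuous time-dependent matrices and derived an explicit error bound. He also proposed to drop the nonnegativity of the right-hand side and to assume feasibility instead, either of the problem or of all its discretizations. He left open whether negative values must make some discretization infeasible. The underlying question is whether every feasible problem of this class can be solved with a guaranteed error. The feasible sets are convex and weakly compact, so an affirmative answer looks plausible.

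We show that the answer is negative for every numerical method. All data below are rational and piecewise polynomial, and the matrices satisfy the assumptions of [21].

- The attainable sets are exactly the bounded sets defined by recursively enumerable families of rational linear inequalities. The optimal values are exactly the right recursively enumerable numbers, and some of these are not computable. Constant matrices and one sign-changing component of the right-hand side suffice (Theorem 6.1).
- For one fixed pair of constant matrices, feasibility is undecidable when the right-hand side is the input (Theorem 6.2).
- For constant nonnegative data, it is undecidable whether the value equals a given rational number, and no algorithm locates an optimal solution to within a certain fixed distance (Theorem 6.3).
- With time-dependent matrices, all the discretized problems of [21] can be feasible while the optimal value is not computable (Theorem 7.1).

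The closest earlier results concern reachability. Fijalkow *et al.* [10] proved undecidability for discrete-time linear systems with an unbounded horizon and nonconvex control sets. For convex polytopes of controls they proved hardness relative to the positivity problem for linear recurrences. In continuous and bounded time, Chonev *et al.* [7] and Dantam and Pouly [8] obtained decidability results, conditional on Schanuel's conjecture, for systems without control and without state constraints, respectively. Ben-Amram *et al.* [6] proved undecidability for integer loops with a piecewise linear update or an irrational coefficient. The problems constructed here are convex and rational, and their horizon is bounded.

Several ingredients have precedents. Switching times that accumulate geometrically were discovered by Fuller [11]. Asarin and Maler [3] used infinitely many steps in finite time to compute with piecewise constant vector fields. Piecewise linear maps simulate machines [13, 18], and finite linear programs simulate circuits [9]. The form of our characterization follows the theorem of Hochman and Meyerovitch [12] on entropies. What we add is a way to force both the switching and an infinite computation by finitely many rational linear inequalities.

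Section 2 gives the definitions. Section 3 uses a relaxed discretization to restrict the possible sets and values. Section 4 constructs a clock with infinitely many ticks in $[0,1]$, and Section 5 runs a counter machine on it. Section 6 contains the main theorems. Section 7 returns to the discretization of [21].

## 2. Formulation and motivation

The problem under study is

$$
\text{(CLP)}\qquad
\begin{aligned}
\max\quad &\int_0^T a(t)^\top z(t)\,dt\\
\text{subject to}\quad & B(t)z(t)\le c(t)+\int_0^tK(t,s)z(s)\,ds\ \text{ for all } t\in[0,T],\\
& z\in L^2_q[0,T],\quad z(t)\ge0\ \text{ for all } t\in[0,T].
\end{aligned}
$$

We call it a *rational problem* under the following conditions, the first two of which come from [14, 21].

- The $p\times q$ matrices $B(t)$ and $K(t,s)$ are nonnegative.
- Every column of $B(t)$ is nonzero, and the nonzero entries of $B(t)$ are at least some constant $\sigma>0$.
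- There are rational breakpoints $0<d_1<\dots<d_r=T$ such that the data are polynomials with rational coefficients on the intervals $[0,d_1],(d_1,d_2],\dots,(d_{r-1},d_r]$ and, for $K$, on their products.

A rational problem is *elementary* if $T=1$, the data $a,B,K$ are constant, one component of $c$ is affine, and the other components are nonnegative constants.

We write $V(\cdot)$ for the optimal value, with $V=-\infty$ for an infeasible problem. The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the maximum norm. Absolute values of vectors and matrices are taken entrywise.

It is enough to satisfy the constraints almost everywhere. Indeed, their right side is continuous on each of the intervals above. If it is nonnegative almost everywhere, it is nonnegative everywhere, and we may put $z=0$ on the exceptional set.

**Definition 2.1.** Given a constant rational $d\times q$ matrix $H$, the corresponding *attainable set* of (CLP) is
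$$
\Big\{\int_0^THz(t)\,dt:\ z\text{ is feasible}\Big\}\subset\mathbb R^d .
$$

**Definition 2.2.** A set $\mathcal C\subset\mathbb R^d$, possibly empty, is *enumerably defined* if it is bounded and is the solution set of a recursively enumerable (r.e.) family of inequalities
$$
m_0+m_1\theta_1+\dots+m_d\theta_d\ge0,\qquad m_i\in\mathbb Z. \tag{2.1}
$$
A real number is *right r.e.* if it is the infimum of a computable sequence of rationals.

For example, $1-\sum 4^{-i}$, summed over the indices $i\ge1$ of halting Turing machines, is right r.e. and not computable. We refer to [17] for basic recursion theory.

Next we recall the discretization of [21]. Take a partition $0=\tau_0<\dots<\tau_n=T$ containing the breakpoints, and put $\delta_l=\tau_l-\tau_{l-1}$. Let $a_l,c_l,K_{lk}$ be the entrywise infima, and $B_l$ the entrywise supremum, of the data on the closed cells. The discretized problem is

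$$
(\mathrm P_n)\qquad \max\ \sum_l\delta_la_l^\top z_l\quad\text{subject to}\quad B_lz_l\le c_l+\sum_{k<l}\delta_kK_{lk}z_k,\quad z_l\ge0 .
$$

**Remark 2.1.** Whatever the sign of $c$, a feasible solution of $(\mathrm P_n)$ defines a feasible step function of (CLP) whose objective value is at least as large [21, Proposition 3.3 and (4.1)]. The error bound in [21, Theorem 4.1] also uses the fact that a truncated dual solution remains optimal. That fact is proved in [21, Proposition 3.1(ii)] only for $c\ge0$.

## 3. Discretization from above

Let (CLP) be a rational problem, and let $\nu$ bound the column sums of $K$. Adding the constraints gives
$$
\sigma\,\mathbf 1^\top z(t)\le \sup\mathbf 1^\top|c|+\nu\int_0^t\mathbf 1^\top z(s)\,ds .
$$
By Gronwall's inequality, all feasible solutions satisfy $0\le z\le R\mathbf 1$ for an integer $R$ computable from the data. The feasible set is therefore convex and weakly compact in $L^2_q[0,T]$, and a feasible problem attains its value.

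Divide each interval between breakpoints into $n$ equal cells. Denote the cells by $E_l$, their lengths by $\delta_l$, and their midpoints by $s_l$. From bounds for the data and their derivatives we can compute an integer $\Lambda$, independent of $n$, with two properties. For every measurable $z$ with $0\le z\le R\mathbf 1$:

- If $t$ is interior to $E_l$, the vectors
$$
B(t)z(t)-c(t)-\int_0^tK(t,s)z(s)\,ds\quad\text{and}\quad B(s_l)z(t)-c(s_l)-\sum_{k<l}K(s_l,s_k)\int_{E_k}z
$$
differ in norm by at most $\Lambda/n$.
- The objective value differs from $\sum_la(s_l)^\top\int_{E_l}z$ by at most $\Lambda/n$.

Consider the rational linear program

$$
(\mathrm Q_n)\qquad
\begin{aligned}
\max\quad&\sum_l\delta_la(s_l)^\top z_l\\
\text{subject to}\quad& B(s_l)z_l\le c(s_l)+\sum_{k<l}\delta_kK(s_l,s_k)z_k+\frac\Lambda n\mathbf 1,\qquad 0\le z_l\le R\mathbf 1 .
\end{aligned}
$$

**Proposition 3.1.** *Let (CLP) be a rational problem.*

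(i) *We have $V(\mathrm{CLP})=\inf_n\,(V(\mathrm Q_n)+\Lambda/n)$, and (CLP) is infeasible if and only if some $(\mathrm Q_n)$ is infeasible. In particular, the value of a feasible problem is right r.e.*

(ii) *Every attainable set is enumerably defined.*

*Proof.* For part (i), the cell averages of a feasible $z$ are feasible for $(\mathrm Q_n)$. Hence $V(\mathrm{CLP})\le V(\mathrm Q_n)+\Lambda/n$.

Conversely, suppose that all $(\mathrm Q_n)$ are feasible. Their optimal solutions define uniformly bounded step functions that violate the constraints of (CLP) by at most $2\Lambda/n$ almost everywhere. Take a weakly convergent subsequence. For each $\epsilon>0$, the nonnegative functions with violation at most $\epsilon$ form a closed convex set, which is weakly closed. So the limit is feasible. Its objective value is the limit of $V(\mathrm Q_n)$ along the subsequence, and part (i) follows.

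For part (ii), an attainable set $\mathcal C$ is compact and convex. By separation, it is defined by those inequalities (2.1) that hold strictly on it. Put $a=-H^\top(m_1,\dots,m_d)^\top$. By part (i), inequality (2.1) holds strictly on $\mathcal C$ exactly when $m_0>V(\mathrm Q_n)+\Lambda/n$ for some $n$. This condition is r.e. ■

## 4. Construction of a clock

We postpone the sign conditions on the matrices to Section 6. A *polyhedral system* is given by constant rational data $F,G,h$ of arbitrary sign. A measurable control $u:[0,1]\to[-1,1]^m$ is *admissible* if

$$
Fu(t)+Gx(t)\le h\ \text{ a.e.},\qquad\text{where } x(t)=\int_0^tu(s)\,ds. \tag{4.1}
$$

An *output* is a rational linear function of $x(1)$.

**Remark 4.1.** The following devices stay within the form (4.1).

- Equations are pairs of inequalities, and controls with other rational bounds can be rescaled.
- The integral of a rational affine function of $(u,x)$ is the state of a new control that is equated to this function. This provides the time $t$, repeated integrals, and rational initial values.
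- A terminal condition $g^\top x(1)\le\gamma$ is equivalent to $g^\top x(t)\le\gamma+(1-t)\mathbf 1^\top|g|$ for almost all $t$.

Let $t_k=1-2^{-k}$ and $I_k=(t_k,t_{k+1})$ for $k\ge0$. Index the coordinates of $\mathbb R^5$ modulo $5$. Let $\mathbf e_j$ be the unit vectors, and let $U$ be the cyclic shift $U\mathbf e_j=\mathbf e_{j+1}$. The *clock* and its second primitive are
$$
\omega^*(t)=\mathbf e_k\ \text{ for } t\in I_k,\qquad Y^*(t)=\int_t^1(s-t)\,\omega^*(s)\,ds .
$$
Both $Y^*$ and its derivative vanish at $1$. Their values at $0$ are rational, being finite sums of rational geometric series.

Define a $5\times5$ matrix by
$$
M_{ij}=\mu_{i-j},\qquad(\mu_0,\dots,\mu_4)=248\cdot(0,\,8,\,35,\,-35,\,-8).
$$
It is skew-symmetric and commutes with $U$. Put $Z^*=MY^*$.

**Lemma 4.1.** *For $t\in I_k$, the coordinate of $Z^*(t)$ with index $k$ modulo $5$ is strictly smaller than the other four. It has absolute value at most $672$, and $\int_0^1(\omega^*)^\top Z^*\,dt=-240$.*

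*Proof.* Consider the vectors
$$
\begin{aligned}
b_0&=(-672,\,-172,\,1164,\,352,\,-672)^\top,\\
b_1&=(-420,\,-294,\,18,\,864,\,-168)^\top,\\
b_2&=(-168,\,-168,\,-43,\,291,\,88)^\top .
\end{aligned}
$$
Direct calculation gives
$$
4b_2=Ub_0,\qquad 2(b_2-b_1)=U(b_1-b_0),\qquad 8(b_0-2b_1+b_2)=M\mathbf e_0. \tag{4.2}
$$
For $0\le\tau\le1$ and $k\ge0$, define
$$
Z(t_k+2^{-k-1}\tau)=4^{-k}U^k\big[(1-\tau)^2b_0+2\tau(1-\tau)b_1+\tau^2b_2\big].
$$
The first two identities in (4.2) say that $Z$ and $Z'$ are continuous at the points $t_k$. The third says that $Z''=U^kM\mathbf e_0=M\mathbf e_k$ on $I_k$. Since $Z$ and $Z'$ tend to zero at $1$, we have $Z=Z^*$.

Coordinate $0$ is a smallest coordinate of $b_0$ and of $b_2$, and it is the unique smallest coordinate of $b_1$. This proves the first assertion, and the bound $672$ is read from the same coordinate. The integral over $I_k$ equals $8^{-k}(-672-420-168)/6=-210\cdot8^{-k}$. These numbers sum to $-240$. ■

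Now take controls $\omega(t)\in\mathbb R^5$ and $g(t)\in[-672,672]$, subject to

$$
\begin{gathered}
\omega\ge0,\qquad\mathbf 1^\top\omega=1,\qquad Y''=\omega,\qquad g\mathbf 1\le MY,\qquad\int_0^1g\,dt\ge-240,\\
(Y,Y')=(Y^*,(Y^*)')\ \text{ at } t=0\text{ and at } t=1 .
\end{gathered}\tag{4.3}
$$

By Remark 4.1, this is a polyhedral system.

**Proposition 4.1.** *System (4.3) has a solution, and every solution satisfies $\omega=\omega^*$ a.e.*

*Proof.* By Lemma 4.1, the choice $\omega=\omega^*$ and $g=(\omega^*)^\top Z^*$ is a solution.

For any solution, $\Delta=Y-Y^*$ vanishes together with its derivative at both ends. Two integrations by parts and the skew-symmetry of $M$ give
$$
\int_0^1(\omega^*)^\top M\Delta\,dt=\int_0^1(Y^*)^\top M\Delta''\,dt=-\int_0^1(Z^*)^\top(\omega-\omega^*)\,dt .
$$
Therefore
$$
-240\le\int_0^1g\,dt\le\int_0^1(\omega^*)^\top MY\,dt=-240-\int_0^1(Z^*)^\top(\omega-\omega^*)\,dt .
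$$
The vector $\omega(t)$ lies in the unit simplex. By Lemma 4.1, for almost every $t$ the last integrand is nonnegative, and it is zero only if $\omega(t)=\omega^*(t)$. Hence $\omega=\omega^*$ a.e. ■

The clock lets us place an infinite sequence inside $[0,1]$. Let $\mathcal V\subset\mathbb R^\ell$ and $\Pi\subset\mathbb R^{2\ell}$ be rational polyhedra. An *orbit* is a sequence $(v_n)_{n\ge0}$ with $v_0\in\mathcal V$ and $(v_n,v_{n+1})\in\Pi$ for all $n$.

**Proposition 4.2.** *Suppose that every orbit satisfies $\|v_n\|\le L2^n$ for a fixed integer $L\ge1$. Then there is a polyhedral system containing (4.3) whose set of outputs is the set of initial points of orbits.*

*Proof.* Append a coordinate that is required to start at $1$ and stay constant. We may then write $\Pi=\{(v,v'):Ev+E'v'\le0\}$.

Besides (4.3), introduce a control $\kappa$ with
$$
0\le\kappa\le1,\qquad\int_0^t\kappa\,ds\le\frac12,\qquad\int_0^1\!\!\int_0^t\kappa\,ds\,dt=\frac38 .
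$$
The inner integral is at most $\min\{t,1/2\}$, and this function has integral $3/8$. So these conditions hold exactly when $\kappa$ is a.e. the indicator function of $I_0$.

Take states $\Theta,X,W\in\mathbb R^\ell$ that start at zero, and put $\widetilde X=\Theta+W$. For a large integer $N$, impose

$$
\begin{gathered}
\|\Theta'\|\le N\kappa,\qquad\|X'\|\le N\omega_0,\qquad\|W'\|\le N\omega_2,\qquad \Theta(1)\in\mathcal V,\\
\|X-\widetilde X\|\le N(1-\omega_1),\qquad EX+64E'\widetilde X\le N(1-\omega_3)\mathbf 1 .
\end{gathered}\tag{4.4}
$$

The output is $\Theta(1)$.

Consider an admissible control. The state $X$ is constant on $[t_{5n+1},t_{5n+5}]$; call its value $64^{-n}v_n$. The state $\widetilde X$ is constant on $[t_{5n+3},t_{5n+7}]$. It agrees with $X$ on $I_{5n+6}$, so this constant is $64^{-n-1}v_{n+1}$. On $I_{5n+3}$, the last constraint in (4.4) now gives $Ev_n+E'v_{n+1}\le0$. On $I_1$ we have $W=0$ and $X=\widetilde X$, so $v_0=\Theta(1)\in\mathcal V$. Thus the output is the initial point of an orbit.

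Conversely, take an orbit and move the states at constant speed as follows.

- On $I_0$, move $\Theta$ to $v_0$.
- On $I_{5n}$, move $X$ to $64^{-n}v_n$.
- On $I_{5n+2}$, move $W$ so that $\widetilde X$ arrives at $64^{-n-1}v_{n+1}$.

We have $\|64^{-n}v_n\|\le L32^{-n}$, and $I_{5n}$ and $I_{5n+2}$ have lengths $32^{-n}/2$ and $32^{-n}/8$. So all speeds are at most $66L$, and $\|X\|,\|\widetilde X\|\le L$. The last two constraints in (4.4) hold by construction where their right sides vanish. They hold elsewhere once $N$ is large in terms of $L,E,E'$. Such an $N\ge66L$ serves for all orbits. ■

## 5. Simulation of counter machines

A counter machine has finitely many states and finitely many counters with values in $\{0,1,2,\dots\}$. Each state carries one of two instructions.

- *Increment:* add $1$ to a specified counter and go to a specified state.
- *Test:* if a specified counter is zero, go to one specified state; otherwise subtract $1$ from it and go to another.

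These machines compute all recursive functions [15]. Our machines start with zero counters and run forever.

Write a configuration as $\xi=(\chi,r)$, where $\chi$ is the unit vector of the current state and $r$ lists the counters. Let $\xi^\circ$ be the initial configuration. For each of the $k$ test states $s$, with counter $i(s)$, put
$$
y_s=\max\{\chi_s-r_{i(s)},\,0\}\in\{0,1\}.
$$
Then $y_s$ indicates that the zero branch of $s$ is being taken, and $\chi_s-y_s$ indicates that its other branch is being taken. The next configuration is thus linear in $(\xi,y)$. So there are integer matrices $A,C,D$ such that the run is

$$
\xi_0=\xi^\circ,\qquad y_n=\max\{C\xi_n,0\},\qquad\xi_{n+1}=A\xi_n+Dy_n. \tag{5.1}
$$

We must remove the maximum from (5.1). To do so, we relax it to inequalities, adjoin the dual of minimizing a strongly discounted sum of the $y_n$, and require the two objective values to agree.

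Let the integer $\Gamma\ge1$ bound the sum of the absolute values of the entries of each of $A,C,D$. Put $\rho=1/(8\Gamma^2)$. For $n\ge0$, consider the linear conditions

$$
\xi_0=\xi^\circ,\qquad\xi_{n+1}=A\xi_n+Dy_n,\qquad0\le y_n\le\mathbf 1,\qquad y_n\ge C\xi_n, \tag{5.2}
$$
$$
\pi_n=C^\top w_n+\rho A^\top\pi_{n+1},\qquad0\le w_n\le\mathbf 1+\rho D^\top\pi_{n+1},\qquad\|\pi_n\|\le4\Gamma, \tag{5.3}
$$
$$
\eta_n=\mathbf 1^\top y_n+\rho\eta_{n+1},\qquad0\le\eta_n\le2k,\qquad\eta_0=\pi_0^\top\xi^\circ. \tag{5.4}
$$

**Lemma 5.1.** *Conditions (5.2)–(5.4) have a real solution. In every solution, $(\xi_n,y_n)$ is the run (5.1).*

*Proof.* Suppose that (5.2) and (5.3) hold, and put $\bar w_n=\mathbf 1+\rho D^\top\pi_{n+1}-w_n\ge0$. Since $\|\rho D^\top\pi_{n+1}\|\le1/2$, we have
$$
w_n+\bar w_n\ge\tfrac12\mathbf 1. \tag{5.5}
$$
The two recurrences give
$$
\pi_n^\top\xi_n-\rho\,\pi_{n+1}^\top\xi_{n+1}=\mathbf 1^\top y_n-w_n^\top(y_n-C\xi_n)-\bar w_n^\top y_n .
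$$
By induction $\|\xi_n\|\le(2\Gamma)^n$, so $\rho^n\pi_n^\top\xi_n\to0$. Multiplying by $\rho^n$ and summing, we find
$$
\sum_{n\ge0}\rho^n\mathbf 1^\top y_n-\pi_0^\top\xi^\circ=\sum_{n\ge0}\rho^n\big[w_n^\top(y_n-C\xi_n)+\bar w_n^\top y_n\big]. \tag{5.6}
$$

If (5.4) also holds, then $\eta_0=\sum_n\rho^n\mathbf 1^\top y_n$, and the left side of (5.6) is zero. All products on the right are nonnegative, so each of them vanishes. By (5.5), in each coordinate either $y_n-C\xi_n$ or $y_n$ is zero. Both are nonnegative, and hence $y_n=\max\{C\xi_n,0\}$.

For existence, let $(\xi_n,y_n)$ be the run. On sequences with $\sup_n\|\pi_n\|\le4\Gamma$, consider the map
$$
(\pi_n)_n\longmapsto\Big(C^\top\operatorname{diag}(y_n)\big(\mathbf 1+\rho D^\top\pi_{n+1}\big)+\rho A^\top\pi_{n+1}\Big)_n .
$$
Its values have norm at most $3\Gamma/2+1/2\le4\Gamma$. Its Lipschitz constant is at most $\rho(\Gamma^2+\Gamma)\le1/4$. Let $(\pi_n)$ be its fixed point, and put
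$$
w_n=\operatorname{diag}(y_n)\big(\mathbf 1+\rho D^\top\pi_{n+1}\big),\qquad\eta_n=\sum_{j\ge0}\rho^j\mathbf 1^\top y_{n+j}.
$$
Then (5.3) holds. In a coordinate where $y_n$ is $0$, so is $w_n$. In a coordinate where $y_n$ is $1$, the entry of $C\xi_n$ is $1$ and that of $\bar w_n$ is $0$. The right side of (5.6) therefore vanishes, and (5.4) follows. ■

**Proposition 5.1.** *Every enumerably defined set $\mathcal C\subset\mathbb R^d$ is the set of outputs of a polyhedral system containing (4.3).*

*Proof.* After scaling, assume that $\mathcal C\subset[-1,1]^d$. By inserting trivial inequalities if necessary, list the defining inequalities (2.1) as an infinite computable sequence.

We design a machine in which every state $s$ has a label
$$
\varphi_s(\theta)\in\{0,\pm1,\pm\theta_1,\dots,\pm\theta_d\}.
$$
One counter $r_0$ is reserved for the routine below. The machine computes the inequalities one after another, using states with label $0$. For each inequality it puts $m_*=\sum_{i=0}^d|m_i|$ and performs these steps, with the convention $\theta_0=1$.

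- **Step 1.** Raise $r_0$ from $0$ to $m_*$.
- **Step 2.** For each $i$, pass $|m_i|$ times through a state with label $\operatorname{sign}(m_i)\theta_i$.
- **Step 3.** Lower $r_0$ to $0$, and raise it again to $m_*$.
- **Step 4.** Repeat Step 2 with the opposite labels.
- **Step 5.** Lower $r_0$ to $0$.

All other states have label $0$. To (5.2)–(5.4), add a vector $\theta\in[-1,1]^d$ that does not change with $n$, and numbers $\alpha_n$ satisfying
$$
\alpha_0=0,\qquad|\alpha_{n+1}-\alpha_n-\varphi_s(\theta)|\le2(1-\chi_{n,s})\ \text{ for every state } s, \tag{5.7}
$$
$$
\alpha_n+r_{n,0}\ge0. \tag{5.8}
$$
These conditions describe the orbits $v_n=(\theta,\xi_n,y_n,w_n,\pi_n,\eta_n,\alpha_n)$ of a pair of rational polyhedra.

By Lemma 5.1, $\chi_n$ is the unit vector of the current state. So (5.7) holds exactly when $\alpha_n$ is the sum of the labels passed before time $n$. During Steps 2 and 4 we have $|\alpha_n|\le m_*=r_{n,0}$. During Step 3, $\alpha_n$ equals the left side of (2.1), and the counter $r_0$ passes through zero. At all other times $\alpha_n=0$.

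Thus (5.8) holds for every $n$ if and only if $\theta\in\mathcal C$. By the existence part of Lemma 5.1, each $\theta\in\mathcal C$ occurs in an orbit. The counters and $|\alpha_n|$ are at most $n$, so every orbit satisfies $\|v_n\|\le(4\Gamma+2k)2^n$. Apply Proposition 4.2 and retain the coordinates $\theta$ of the output. ■

## 6. Attainable sets and optimal values

We now convert (4.1) into a problem with nonnegative matrices. Write $F=F^+-F^-$ and $G=G^+-G^-$ for the positive and negative parts. Choose an integer $N\ge\|h\|$. For $z=(z^+,z^-,z_0)\in\mathbb R_+^{2m+1}$ and $t\in[0,1]$, consider

$$
z^++z^-\le\mathbf 1,\qquad z_0\le\int_0^t(z_1^++z_1^-)\,ds, \tag{6.1}
$$
$$
2F^+z^++2F^-z^-+z_0|G|\mathbf 1+N(z_1^++z_1^-)\mathbf 1\le h+|F|\mathbf 1+N\mathbf 1+\int_0^t\big(2G^-z^++2G^+z^-\big)\,ds, \tag{6.2}
$$
$$
0\le\frac12-(m+1)t+\int_0^t\mathbf 1^\top z\,ds. \tag{6.3}
$$

These are the constraints of an elementary problem. The data in (6.1) and (6.2) are constant and nonnegative.

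**Lemma 6.1.** *If $z\ge0$ satisfies (6.1) and (6.2), then $\int_0^1\mathbf 1^\top z\,dt\le m+\frac12$, with equality if and only if (6.3) holds. Up to null sets, the nonnegative solutions of (6.1)–(6.3) are exactly*
$$
z^\pm=\tfrac12(\mathbf 1\pm u),\qquad z_0(t)=t,
$$
*where $u$ is admissible for (4.1).*

*Proof.* By (6.1) we have $z_0\le t$, which gives the bound. Equality holds exactly when $z^++z^-=\mathbf 1$ and $z_0=t$ a.e. In that case the right side of (6.3) is $(1-t)^2/2\ge0$. Conversely, (6.3) at $t=1$ forces equality.

In the case of equality, put $u=z^+-z^-$. Then
$$
2F^+z^++2F^-z^-=Fu+|F|\mathbf 1,\qquad\int_0^t\big(2G^-z^++2G^+z^-\big)\,ds=-Gx+t|G|\mathbf 1 .
$$
So (6.2) reduces to (4.1). ■

**Theorem 6.1. (Characterization Theorem)**

(i) *A subset of $\mathbb R^d$ is an attainable set of a rational problem if and only if it is enumerably defined.*

(ii) *A real number is the optimal value of a feasible rational problem if and only if it is right r.e.*

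*In both parts the problem can be chosen elementary. In particular, some feasible elementary problem has a noncomputable optimal value.*

*Proof.* Necessity in both parts is Proposition 3.1. Sufficiency in part (i) follows from Proposition 5.1 and Lemma 6.1, because $x(1)=\int_0^1(z^+-z^-)\,dt$.

For part (ii), let $\beta$ be right r.e., and take an integer $\beta_0\le\beta$. The interval $[\beta_0,\beta]$ is enumerably defined. Apply part (i) with $d=1$, and put $a=H^\top$. ■

**Remark 6.1.** Suppose that an algorithm produced rationals $V_n$ and $\varepsilon_n\to0$ with $|V(\mathrm{CLP})-V_n|\le\varepsilon_n$. Then $V(\mathrm{CLP})$ would be computable. So for a single elementary problem, no algorithm gives an a priori or a posteriori error bound that tends to zero.

The matrices can also be fixed once and for all.

**Theorem 6.2.** *There is a computable sequence of elementary problems $(\mathrm{CLP}_k)$, $k\ge1$, which differ only in the constant nonnegative components of $c$ and have the following properties.*

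(i) *The indices of the infeasible problems form a complete r.e. set. In particular, feasibility is undecidable.*

(ii) *The optimal values of the feasible problems are exactly the right r.e. numbers in $[-1,1]$.*

(iii) *No algorithm returns, for every $k$ with $(\mathrm{CLP}_k)$ feasible, a rational number at distance less than $1$ from $V(\mathrm{CLP}_k)$.*

*Proof.* Let $\mathcal W_1,\mathcal W_2,\dots$ be a standard numbering of the r.e. sets of pairs $(\epsilon,\gamma)$ with $\epsilon=\pm1$ and $\gamma\in\mathbb Q\cap[-1,1]$. Put
$$
J_k=\{\tau\in[-1,1]:\ \epsilon\tau\le\gamma\text{ for all }(\epsilon,\gamma)\in\mathcal W_k\}.
$$
Consider the affine function
$$
\psi_k(\theta_1,\theta_2)=k^2(k+1)^2\Big(\theta_2-\frac{2\theta_1}k+\frac1{k^2}\Big).
$$
At the point $(1/j,1/j^2)$ it equals $k^2(k+1)^2(1/j-1/k)^2$. This is zero for $j=k$ and at least $1$ for all other integers $j\ge1$.

Let $\mathcal C$ be the set of $\theta\in[-1,1]^3$ such that
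$$
\epsilon\theta_3\le\gamma+2\psi_k(\theta_1,\theta_2)\quad\text{for all } k\text{ and all }(\epsilon,\gamma)\in\mathcal W_k .
$$
This set is enumerably defined, and its fiber over $(1/k,1/k^2)$ is $J_k$.

Take the system that Proposition 5.1 provides for $\mathcal C$, and add the terminal conditions $\theta_1=1/k$ and $\theta_2=1/k^2$. By Remark 4.1, only $h$ depends on $k$, and it stays bounded. So one $N$ in (6.2) serves for all $k$. Let $(\mathrm{CLP}_k)$ maximize the output $\theta_3=\int_0^1a^\top z\,dt$ subject to (6.1)–(6.3). The objective values of its feasible solutions fill exactly $J_k$.

For part (i), infeasibility is r.e. by Proposition 3.1. Given a Turing machine, we can compute an index $k$ such that $\mathcal W_k=\{(1,-1),(-1,-1)\}$ if the machine halts, and $\mathcal W_k$ is empty otherwise. Then $J_k$ is empty exactly when the machine halts.

For part (ii), the values lie in $[-1,1]$ and are right r.e. by Proposition 3.1. Conversely, let $\beta\in[-1,1]$ be right r.e. The pairs $(1,\gamma)$ with rational $\gamma\in(\beta,1]$ form an r.e. set $\mathcal W_k$, and $J_k=[-1,\beta]$.

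For part (iii), let $\mathcal W_k=\{(1,-1)\}$ if a given machine halts, and let it be empty otherwise. The problem is feasible in both cases, with value $-1$ and $1$, respectively. The sign of an approximation would decide the halting problem. ■

Deleting the sign-changing constraint gives a result about the classical bottleneck problem, for which $z=0$ is feasible. Let $(\mathrm{BP}_k)$ maximize $\int_0^1\mathbf 1^\top z\,dt$ subject to the constraints (6.1) and (6.2) of $(\mathrm{CLP}_k)$. All its data are constant, rational and nonnegative, and only $c$ depends on $k$.

**Theorem 6.3.**

(i) *It is undecidable, given $k$, whether $V(\mathrm{BP}_k)=m+\frac12$.*

(ii) *There is $\delta>0$ such that no algorithm returns, for every $k$, a rational step function within $L^1$-distance $\delta$ of an optimal solution of $(\mathrm{BP}_k)$.*

*Proof.* The value of $(\mathrm{BP}_k)$ is attained. By Lemma 6.1, it equals $m+\frac12$ exactly when $(\mathrm{CLP}_k)$ is feasible. In that case the optimal solutions of $(\mathrm{BP}_k)$ are the feasible solutions of $(\mathrm{CLP}_k)$. Part (i) now follows from Theorem 6.2.

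For part (ii), take disjoint r.e. sets $S_+,S_-\subset\mathbb N$ that no recursive set separates [17]. From $i$ we can compute $k$ such that $J_k=\{1\}$ if $i\in S_+$, $J_k=\{-1\}$ if $i\in S_-$, and $J_k=[-1,1]$ otherwise. Let $a$ be the objective vector of $(\mathrm{CLP}_k)$. Choose $\delta$ so small that $L^1$-distance at most $\delta$ changes $\int_0^1a^\top z\,dt$ by at most $1/2$. The sign of this integral on the returned step function would then separate $S_+$ from $S_-$ recursively. ■

## 7. Feasible discretized problems

Every feasible solution of the elementary problems constructed above contains the clock, so it has infinitely many jumps. By Remark 2.1, all their discretized problems $(\mathrm P_n)$ are infeasible. It remains to examine the stronger hypothesis of [21] that every $(\mathrm P_n)$ is feasible. A small example shows that this hypothesis is compatible with negative values of $c$, and that it does not ensure convergence to the optimal value.

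**Example 7.1.** On $[0,2]$, maximize $\int_0^1z_2\,dt$ subject to $z\ge0$ and
$$
z_1+(1+t)z_2\le1,\qquad0\le1-t+\int_0^{\min\{t,1\}}\big(z_1(s)+(1+s)z_2(s)\big)\,ds .
$$
The value is $\ln2$, attained at $z=(0,1/(1+t))$. For every partition containing $1$, the choice $z_l=(1,0)$ is feasible for $(\mathrm P_n)$. For any feasible solution of $(\mathrm P_n)$, the second constraint on the last cell and the first constraint on the cells in $[0,1]$ give
$$
1\le\sum_{\tau_l\le1}\delta_l\big(z_{l1}+(1+\tau_{l-1})z_{l2}\big)\le1-\sum_{\tau_l\le1}\delta_l^2z_{l2}.
$$
Hence $z_{l2}=0$ on these cells, and $V(\mathrm P_n)=0$.

A different discretization could handle this example. The next theorem shows that no method handles all problems satisfying the hypothesis.

**Theorem 7.1.** *Let $\beta>0$ be right r.e. There is a rational problem on $[0,2]$, with time-dependent matrices and the single interior breakpoint $1$, such that:*

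(i) *$V(\mathrm{CLP})=\beta$;*

(ii) *for every partition containing $1$, problem $(\mathrm P_n)$ is feasible and $V(\mathrm P_n)=0$.*

*In particular, feasibility of all $(\mathrm P_n)$ does not imply that $V(\mathrm{CLP})$ is computable.*

*Proof.* By Proposition 5.1, some system (4.1) containing the clock has outputs $f^\top x(1)$ that fill $[0,\beta]$. Add a scalar control $\lambda$, and consider on $[0,1]$ the conditions
$$
Fu+Gx\le\lambda h,\qquad\|u\|\le\lambda\le1,\qquad t\lambda(t)=\int_0^t\lambda\,ds. \tag{7.1}
$$
The last one says that $t^{-1}\int_0^t\lambda\,ds$ has derivative zero a.e., so $\lambda$ is a.e. constant. The solutions of (7.1) are therefore the pairs $(\lambda u^\circ,\lambda)$ with $0\le\lambda\le1$ and $u^\circ$ admissible for (4.1). Their largest output is $\beta$.

Put $\tilde u=(u,\lambda)$, and write (7.1) as
$$
\tilde F(t)\tilde u+\tilde G\int_0^t\tilde u\,ds\le\tilde h,
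$$
where $\tilde F$ is affine in $t$ and $\tilde h\ge0$. Include the trivial row $0\le0$. Choose an integer $N$ that exceeds by at least $1$ the absolute values of all entries of $\tilde G$ and of $\tilde F(t)$ for $t\in[0,2]$. Put $L=N(m+1)$.

Take nonnegative variables $z^\pm\in\mathbb R^{m+1}$ and $z_0\in\mathbb R$, and abbreviate $\tilde u=z^+-z^-$ and $S=\mathbf 1^\top(z^++z^-)$. On $[0,2]$, maximize $\int_0^1f^\top u\,dt$ subject to
$$
(z_0+NS)\mathbf 1+\tilde F(t)\tilde u\le L\mathbf 1+\tilde h+\int_0^t\big(NS\mathbf 1-\tilde G\tilde u\big)\,ds, \tag{7.2}
$$
$$
0\le L(1-t)+\int_0^{\min\{t,1\}}\big(z_0(s)+NsS(s)\big)\,ds. \tag{7.3}
$$
By the choice of $N$, this is a rational problem with $\sigma=1$.

For part (i), put $\Phi(t)=z_0(t)+NS(t)-N\int_0^tS\,ds$. The trivial row of (7.2) gives $\Phi\le L$. At $t=2$, constraint (7.3) gives
$$
\int_0^1\Phi\,dt=\int_0^1(z_0+NsS)\,ds\ge L .
$$
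So $\Phi=L$ a.e. on $[0,1]$, where (7.2) then reduces to (7.1).

Conversely, given a solution of (7.1), let $z^\pm$ be the positive and negative parts of $\tilde u$ on $[0,1]$. Since $S\le m+1$, the function $z_0=L-NS+N\int_0^tS\,ds$ is nonnegative. Put $z=0$ on $(1,2]$. Then (7.2) and (7.3) hold, and hence $V(\mathrm{CLP})=\beta$.

For part (ii), take $z_0=L$ and $z^\pm=0$ on every cell. The discretized constraints (7.2) hold because $\tilde h\ge0$. The discretized constraint (7.3) reads
$$
0\le L(1-\tau_l)+L\min\{\tau_{l-1},1\}.
$$
It holds because either $\tau_l\le1$ or $\tau_{l-1}\ge1$. This solution has objective value $0$.

On the other hand, a feasible step function must have $\lambda=0$ on $[0,1]$, since otherwise $u/\lambda$ would contain the clock. Its objective value is therefore $0$. Remark 2.1 now gives $V(\mathrm P_n)=0$. ■
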